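# What Adaptive Synchronization Can Save in Local SGD: Tight Bounds and the Role of the Loss Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD on $p$ machines needs about $p$ rounds of averaging for a linear speedup on the hardest smooth objectives, but only one round on a quadratic with additive noise. Adaptive synchronization is meant to exploit this difference without being told which case holds. We determine how far it can succeed. We consider rules that guarantee error $O(1/ST)$ after $T$ iterations on every smooth Polyak–Łojasiewicz objective, where $S\le p$. We count the rounds that they spend on easy problems, namely those with a Lipschitz Hessian and light-tailed noise. For a fixed condition number, and up to an additive $O(\log T)$, the optimal count is $\Theta(S)$ for predetermined schedules. It is $\Theta(S^{1/3}+S^2/p)$ for rules that see all models and stochastic gradients, and $\Theta(S^{1/3}+Se^{-\Theta(p/S)})$ for rules that also see the optimality gap within a factor of two. Hence a guaranteed linear speedup costs $\Omega(p)$ rounds even on a quadratic. Conceding a factor $\log p$ in the speedup reduces the cost to $O(p^{1/3})$ with the loss oracle, but only to $\Theta(p/\log^2p)$ without it.

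## 1 Introduction

Suppose that $p$ machines, each with stochastic gradients of the same function, cooperate to solve
$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x).$$
In local SGD every machine makes $T$ updates to its own model, and from time to time all models are replaced by their average. Each averaging is a round of communication. The method has *speedup* $S$ if its error is $O(1/ST)$, and the speedup is *linear* if $S=p$.

Haddadpour, Kamani, Mahdavi and Cadambe [1] analyzed this method under the Polyak–Łojasiewicz (PL) condition. They also proposed an adaptive version, ADA-LUPA-SGD, which sets the length of each period from the current optimality gap $F(\bar{\mathbf x})-F^*$. Their theorem for it concerns a fixed list of periods, so the feedback plays no part in the guarantee, and they regard the loss oracle as dispensable.

There is nevertheless much that feedback might gain. For strongly convex objectives $O(p)$ rounds give a linear speedup [4], and a jump in the curvature at the minimizer makes frequent averaging necessary [6, 7]. If the Hessian is continuous there, one round is enough as $T\to\infty$ [4]. A predetermined schedule must either pay the worst-case price on every problem or give up its guarantee. This leads to our question: *how few rounds can an adaptive rule spend on easy problems while keeping its speedup on all problems, and does it matter whether the rule sees the loss?*

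**Table 1.** Rounds spent on easy problems. The condition number is fixed, and our upper bounds carry an additive $O(\log T)$.

| Strategy | Feedback | Speedup guaranteed on | Rounds on easy problems |
|---|---|---|---|
| [1], $S=p$ | none in the analysis | smooth PL | $O((pT)^{1/3})$ |
| [4] | none | smooth strongly convex | $O(S)$ |
| One-shot [4] | none | PL, $C^2$ near a unique minimizer, $T\to\infty$ | $1$ |
| **This paper** | none | smooth PL | $\Theta(S)$ |
| **This paper** | trajectory | smooth PL | $\Theta(S^{1/3}+S^2/p)$ |
| **This paper** | trajectory and loss | smooth PL | $\Theta(S^{1/3}+Se^{-\Theta(p/S)})$ |

We answer both parts under the assumptions and the learning rate of [1]. Our contributions are as follows.

- We give two adaptive rules with speedup $S$ on every smooth PL problem. One reads only the averaged models, and the other reads only the gap. On easy problems they attain the last two rows of Table 1.
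- We prove matching lower bounds for all rules with the same information. Without the loss oracle, the bound $\Omega(S^2/p)$ holds on every suitably conditioned objective with a unique minimizer, under isotropic Gaussian noise in a fixed dimension $d\ge3$.
- We obtain a polynomial separation between rules with and without the loss oracle. It disappears when the speedup is required to be exactly linear.

## 2 Other Related Work

**Predetermined schedules.** For strongly convex objectives, the number of rounds sufficient for a linear speedup fell from $O(\sqrt{pT})$ [2] to $p\,\mathrm{polylog}(T)$ [3] and then to $O(p)$ [4]. General schedules are analyzed in [5]. Woodworth et al. [6] and Glasgow, Yuan and Ma [7] proved lower bounds for a constant learning rate and a constant period. We use the piecewise quadratic function of [6]. We also use the finding of [7] that $\tau$ steps of size $\eta$ have an *iterate bias* of order $\eta^2\tau^{3/2}$, which drops to $\eta^3\tau^2$ under a Lipschitz Hessian.

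**Adaptive synchronization.** Periods have been chosen from the loss [1, 8] and from the disagreement between local models [9]; see also [10, 11]. Kamp et al. [9] bound communication in terms of the cumulative loss. We know of no earlier result on the least communication on easy problems that is compatible with a worst-case speedup.

**Changing the algorithm.** Growing mini-batches [12] and acceleration [13] reduce the number of rounds by other means. Like [1], we fix the local update and vary only the averaging times.

**Adaptation in statistics.** Our two-point arguments are modelled on the impossibility of adaptive confidence intervals [14] and on the constrained risk inequality of Brown and Low [15], which explains Lepski's logarithmic price for adaptation. Distance travelled was used to diagnose convergence of SGD in [16], where it controls the learning rate.

## 3 Local SGD with a Synchronization Rule

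All machines start at $\mathbf x^{(0)}$. For $t=0,\dots,T-1$, machine $j$ computes
$$\mathbf x_j^{(t+1)}=\mathbf x_j^{(t)}-\eta_t\big(\nabla F(\mathbf x_j^{(t)})+\xi_j^{(t)}\big),\qquad \eta_t=\frac4{\mu(t+a)}.$$
At the times $t_1<\dots<t_R=T$, every model is replaced by the average $\bar{\mathbf x}^{(t)}$. Thus $R\ge1$ is the number of rounds. We also call $t_0=0$ a synchronization time. Write $\Delta(\mathbf x)=F(\mathbf x)-F^*$ and $\Delta_t=\Delta(\bar{\mathbf x}^{(t)})$.

**Assumptions.** A *problem* consists of an objective, a noise law and an initial point that satisfy the three assumptions of [1]. We absorb the mini-batch size into $\sigma>0$.

**Assumption 1.** Each noise vector is drawn afresh from a mean-zero law that depends only on the query point.

**Assumption 2.** At every $\mathbf x$, $\mathbb E\|\xi\|^2\le C\|\nabla F(\mathbf x)\|^2+\sigma^2$.

**Assumption 3.** $\nabla F$ is $L$-Lipschitz, and $\|\nabla F(\mathbf x)\|^2\ge2\mu\Delta(\mathbf x)$ for all $\mathbf x$.

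Throughout, $\kappa=L/\mu$, $1\le S\le p$ and $T\ge a\ge c_0\kappa(1+C)$, where $c_0\ge128$ is a sufficiently large absolute constant.

**Rules.** At each synchronization time, a *rule* chooses the next one. It knows $p,T,a,L,\mu,C,\sigma$ and may be randomized.

- A *predetermined schedule* uses nothing else.
- A *trajectory rule* may use all models and stochastic gradients computed so far.
- A *loss rule* may also read $\Gamma(\bar{\mathbf x}^{(t_i)})$ at each synchronization time. Here $\Gamma$ is an arbitrary measurable function with $\Delta/2\le\Gamma\le2\Delta$, and it is part of the problem.

A rule is **$(S,K)$-safe** if on every problem
$$\mathbb E\Delta_T\le K\left(\frac{a^3\Delta_0}{(T+a)^3}+\frac{\kappa\sigma^2}{\mu S(T+a)}\right).\tag{1}$$
For $S=p$ this is the form of the linear speedup in [1].

The easy problems are the following. A problem is **regular** if $\nabla^2F$ is $\rho$-Lipschitz for some $\rho$, and $\mathbb E\exp(\|\xi\|^2/4\sigma^2)\le2$ at every point. An example is $\ell_2$-regularized logistic regression with bounded features. Rules are not told $\rho$, or whether the problem is regular.

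**The algorithm.** Divide time into *stages* $[s_k,s_{k+1}]$, where $s_0=0$, $s_{k+1}=s_k+n_k$, and
$$n_k=\Big\lfloor\frac{s_k+a}{128\kappa}\Big\rfloor,\qquad S_k=\max\Big\{1,\;S\,\frac{s_k+a}{T+a}\Big\},\qquad \gamma_k^2=\frac{L\eta_{s_k}\sigma^2}{S_k}.$$

> **Algorithm 1.** Fix one of the two tests below. At a synchronization time $t<T$ with $s_k\le t<s_{k+1}$:
>
> 1. Apply the test.
>    - *Displacement test:* pass if $t-s_k\ge n_kS_k/p$ and $\|\bar{\mathbf x}^{(t)}-\bar{\mathbf x}^{(s_k)}\|\le\gamma_k\sum_{r=s_k}^{t-1}\eta_r$.
>    - *Loss test:* pass if $\Gamma(\bar{\mathbf x}^{(t)})\le\gamma_k^2/L$.
> 2. On a pass, take a *long* period $\tau=\lceil n_k/S_k^{1/3}\rceil$. Otherwise take a *short* period $\tau=\lceil n_k/S_k\rceil$.
> 3. Synchronize next at $\min\{t+\tau,\,s_{k+1},\,T\}$.

## 4 Convergence Analysis

Proofs are in the appendix. The first theorem needs no regularity, and only second moments of the noise.

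**Theorem 1.** *There is an absolute constant $K_0$ such that Algorithm 1 is $(S,K_0)$-safe with either test. So is the predetermined schedule that always takes short periods. In all three cases $R=O(\kappa(\log T+S))$ on every run.*

On regular problems the adaptive versions use fewer rounds.

**Theorem 2.** *Consider a regular problem with $T\ge ST_0$, where*
$$T_0=\frac{p\rho^2\sigma^2}{\mu L^3}+\Big(\frac{p\,a^4\mu\Delta_0}{\sigma^2}\Big)^{1/3}.$$
*For an absolute constant $c$, Algorithm 1 satisfies*
$$\begin{aligned}\mathbb ER&\le c\kappa\big(\log T+S^{1/3}+\kappa S^2/p\big)&&\text{with the displacement test},\\ \mathbb ER&\le c\kappa\big(\log T+S^{1/3}+Se^{-p/(c\kappa S)}\big)&&\text{with the loss test}.\end{aligned}$$

**Corollary 1.** *Fix $\kappa$, let $p$ be large, and take $S=p/(c\kappa\log p)$. With the loss test, the noise term in (1) is $O(\log p/(pT))$ on every problem. On the problems of Theorem 2, $\mathbb ER=O(\log T+p^{1/3})$.*

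**Remark 1.** The loss oracle requires knowledge of $F^*$. The same bounds hold without it if each machine evaluates $n_k$ extra stochastic gradients at $\bar{\mathbf x}^{(s_k)}$ in stage $k$. These gradients are used only in the test. They cost one extra round per stage and a constant factor in computation (Appendix C).

### 4.1 Comparison with existing algorithms

The analyses in [1–5] charge every period its worst-case bias and add up the charges. This forces about $S$ rounds. Our analysis charges the worst-case bias of only one long period per stage, the last one. The effect of the earlier long periods has already been measured by the test.

Here is the scaling, with $L,\mu,\sigma$ of order one. The target accuracy in distance is $(ST)^{-1/2}$. One period of length $T/R$ has bias at most about $\eta_T^2(T/R)^{3/2}\approx(R^3T)^{-1/2}$. Equating the two gives $R=S^{1/3}$.

A small displacement does not by itself show that the gradient is small, because the bias of long periods may cancel the gradient. The displacement test therefore starts each stage with short periods. Measuring the gradient to accuracy $(ST)^{-1/2}$ takes $ST$ samples, and a short period supplies $pT/S$. This gives $S^2/p$ rounds. The loss test avoids this measurement, and pays instead for false alarms.

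## 5 Limits of Adaptive Synchronization

Each of these costs is unavoidable. In this section $\kappa\ge4$, $K\ge1$ and $T\ge c_1(a+S^2)$, where $c_1$ is sufficiently large and depends only on $K$ and $\kappa$.

**Theorem 3.** *Let $d\ge3$. Let $F:\mathbb R^d\to\mathbb R$ be any function with a unique minimizer that satisfies Assumption 3 with constants $L/2$ and $2\mu$. Let the noise be $\mathcal N(0,\sigma^2I/d)$, and let $\Delta_0\le\sigma^2T^2/(\mu Sa^3)$. On this problem, every $(S,K)$-safe trajectory rule has*
$$\mathbb ER\ge\frac{S^2}{c_1\,d\,p}.$$
*This holds even if the rule may inspect all machines after every step and then decide whether to average.*

The last clause covers rules that average all machines whenever their disagreement crosses a threshold.

For loss rules we use two regular problems, both with $F(\mathbf x)=\mu\|\mathbf x\|^2$.

- $Q$ is in $\mathbb R^3$, has noise $\mathcal N(0,\sigma^2I/3)$, and starts at $0$.
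- $Q'$ is in $\mathbb R^2$, has no noise, and starts at $(0,z_0)$ with $z_0=\sigma/(\mu a^2\sqrt p)$.

On both, the law of $\bar{\mathbf x}^{(T)}$ does not depend on the schedule, so one round would suffice.

**Theorem 4.** *Every $(S,K)$-safe loss rule has*

*(a) $\mathbb ER\ge S/c_1$ on some problem;*

*(b) $\mathbb ER\ge Se^{-c_1p/S}$ on $Q$;*

*(c) $\mathbb ER\ge S^{1/3}/c_1$ on $Q'$.*

**Corollary 2.** *Fix $\kappa\ge4$ and $K\ge K_0$. Measure a rule by the supremum of $\mathbb ER$ over regular problems with $T\ge ST_0$. Up to an additive $O(\log T)$, the optimum among $(S,K)$-safe rules of each kind is given by the last three rows of Table 1.*

Indeed, Theorems 1 and 2 give the upper bounds. Theorem 4 applies to all three kinds of rule, and a predetermined schedule pays the bound in (a) on every problem. Both $Q$ and $Q'$ have $T_0\le1$, and Theorem 3 applies to $Q$.

## 6 Conclusion and Future Work

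Feedback does not remove the worst-case need for $\Omega(S)$ rounds, but it can save a polynomial factor on easy problems. The size of the saving depends on what the rule observes and on how much speedup is conceded.

Our results are theoretical, and they concern the learning rate of [1]. We have not optimized the dependence on $\kappa$ or the term $\log T$. Theorem 4(b) uses the inexactness of the oracle, and we do not know whether exact values remove the logarithmic price. Theorem 4(c) uses a competing problem whose noise law changes abruptly with the query point, as Assumption 2 permits. A smaller exponent may be possible if safety is required only for additive noise.

# Appendix

**Notation.** $\mathbb E_t$ conditions on the rule's random seed and on all gradients drawn before time $t$. In Appendices A–C, $c$ and the constants hidden by $\lesssim$ are absolute. Smoothness gives
$$\|\nabla F(\mathbf x)\|^2\le2L\Delta(\mathbf x),\qquad \Delta(\mathbf y)\le2\Delta(\mathbf x)+L\|\mathbf y-\mathbf x\|^2.\tag{2}$$

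Within stage $k$ we write $s,n,\gamma$ for $s_k,n_k,\gamma_k$, and
$$\eta=\eta_s,\quad s'=\min\{s+n,T\},\quad \mathbf g=\nabla F(\bar{\mathbf x}^{(s)}),\quad m=\lceil nS_k/p\rceil,\quad h_t=\sum_{r=s}^{t-1}\eta_r,\quad H=h_{s+n}.$$
Note that $m\le n$. Since $n=\lfloor1/(32L\eta)\rfloor\ge1$, for $s\le t\le s+n$ we have
$$\tfrac1{64}\le L\eta n\le\tfrac1{32},\qquad \tfrac{128}{129}\eta\le\eta_t\le\eta,\qquad \tfrac1{65}\le LH\le\tfrac1{32},\qquad CL\eta\le\tfrac4{c_0}\le\tfrac1{32}.\tag{3}$$
The ratio $(s_{k+1}+a)/(s_k+a)$ lies between $1+1/(256\kappa)$ and $129/128$. Hence there are $O(\kappa\log T)$ stages. Comparison with an integral and with a geometric series gives
$$e^{-\mu H}\le\Big(\frac{s+a}{s+n+a}\Big)^4,\qquad \sum_{l\le k}(s_l+a)^q\lesssim\kappa(s_k+a)^q\quad(q\ge\tfrac13).\tag{4}$$

## A Proof of Theorem 1

Consider a period from $u$ to $u+\tau$ inside a stage. Let $\mathbf y_t$ be exact gradient descent started from $\mathbf y_u=\bar{\mathbf x}^{(u)}$. Write
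$$\bar{\mathbf x}^{(u+\tau)}=\mathbf y_{u+\tau}+\mathbf b+\zeta,\qquad \mathbf b=\mathbb E_u\bar{\mathbf x}^{(u+\tau)}-\mathbf y_{u+\tau}.$$
Thus $\mathbf b$ is the iterate bias of [7], and $\mathbb E_u\zeta=0$. Let $v_u=\sigma^2+C\|\nabla F(\bar{\mathbf x}^{(u)})\|^2$.

**Lemma 1.** *We have $\mathbb E_u\|\zeta\|^2\le6\eta^2\tau v_u/p$ and*
$$\|\mathbf b\|\le L\eta\sqrt{6(\tau-1)v_u}\;\min\{h_{u+\tau}-h_u,\ \eta(\tau-1)\}.$$

The next lemma is deterministic.

**Lemma 2.** *Let $u\le t$ be synchronization times in $[s,s']$. Suppose that the sum of $\mathbf b+\zeta$ over the periods from $u$ to any synchronization time in $[u,t]$ has norm at most $Z$. Put $h=h_t-h_u$ and $\mathbf g_u=\nabla F(\bar{\mathbf x}^{(u)})$. Then:*

*(i) $\|\bar{\mathbf x}^{(t)}-\bar{\mathbf x}^{(u)}\|\le\frac{32}{31}(h\|\mathbf g_u\|+Z)$ and $\|\bar{\mathbf x}^{(t)}-\bar{\mathbf x}^{(u)}+h\mathbf g_u\|\le\frac1{31}h\|\mathbf g_u\|+\frac{32}{31}Z$.*

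*(ii) $\Delta_t\le3\Delta_u+3LZ^2$.*

*(iii) If $u=s$ and $t=s+n$, then $\Delta_{s+n}\le\Delta_s-\frac12H\|\mathbf g\|^2+71LZ^2$.*

Let $v^*$ be the largest $v_u$ over the periods of the stage. Let $M_t$ be the largest norm of the sum of $\zeta$ over the periods from $s$ to a synchronization time in $[s,t]$. All random errors of the stage are controlled by
$$W=\max\Big\{\sqrt{L\eta v^*/S_k},\ \max_{s+m\le t\le s+n}M_t/h_t\Big\}.$$
By definition, $W\ge\gamma$ and $M_{s+n}\le HW$.

**Lemma 3.** *A short period has $\|\mathbf b\|\le\frac12(h_{u+\tau}-h_u)W$, and a long period has $\|\mathbf b\|\le HW$. Moreover, $\mathbb E_sW^2\lesssim\gamma^2+CL\eta\|\mathbf g\|^2$.*

The key step holds on every run, including runs in which noise makes the test pass by mistake.

**Lemma 4.** *For each of the three rules, $\Delta_{s'}\le3\Delta_s+cW^2/L$. If $s'=s+n$, then also*
$$\Delta_{s+n}\le\Delta_s-\tfrac12H\|\mathbf g\|^2+cW^2/L.$$

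We now prove the theorem. For a complete stage, Lemmas 3 and 4 give
$$\mathbb E_s\Delta_{s+n}\le\Delta_s-\tfrac12H\|\mathbf g\|^2+cC\eta\|\mathbf g\|^2+c\eta\sigma^2/S_k.$$
By (3), $C\eta\le260H/c_0$. Choose $c_0$ so large that $cC\eta\le H/8$. The PL inequality and (4) then yield
$$\mathbb E_s\Delta_{s+n}\le\big(1-\tfrac34\mu H\big)\Delta_s+\frac{c\eta\sigma^2}{S_k}\le\Big(\frac{s+a}{s+n+a}\Big)^3\Delta_s+\frac{4c\sigma^2(T+a)}{\mu S(s+a)^2}.$$
Multiply by $(s+n+a)^3$, take expectations, and sum using (4). For $s_k\le T$ this gives
$$(s_k+a)^3\,\mathbb E\Delta_{s_k}\le a^3\Delta_0+\frac{c\kappa\sigma^2(T+a)^2}{\mu S}.$$
In the last stage, $s_k+a\ge(T+a)/2$ and $S_k\ge S/2$. Lemmas 3 and 4 and (2) give $\mathbb E\Delta_T\lesssim\mathbb E\Delta_{s_k}+\eta\sigma^2/S_k$ there. This proves (1).

Every period of stage $k$ except the last has length at least $n_k/S_k$. So the stage has at most $S_k+1$ rounds, and (4) gives $R\lesssim\kappa(\log T+S)$. ∎

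## B Proof of lemmas

### B.1 Proof of Lemma 1

Let $D_j^{(t)}=\mathbf x_j^{(t)}-\mathbf y_t$, taken before the averaging when $t=u+\tau$. Given the past at time $u$, these processes are i.i.d. over $j$, and
$$D_j^{(t)}=-\sum_{r=u}^{t-1}\eta_r\big(\nabla F(\mathbf x_j^{(r)})-\nabla F(\mathbf y_r)\big)-\sum_{r=u}^{t-1}\eta_r\xi_j^{(r)}.\tag{5}$$
All iterates have finite second moments, by induction. Put $d_t^2=\max_{u\le r\le t}\mathbb E_u\|D_j^{(r)}\|^2$.

Since $\|\nabla F(\mathbf y_r)\|\le e^{1/32}\|\nabla F(\mathbf y_u)\|$, Assumption 2 gives $\mathbb E_u\|\xi_j^{(r)}\|^2\le3v_u+2CL^2d_t^2$ for $r<t$. By (5), orthogonality of the noise terms, and (3),
$$d_t\le\tfrac1{32}d_t+\eta\sqrt{3(t-u)v_u}+\tfrac14d_t.$$
Hence $d_t^2\le6\eta^2(t-u)v_u$. Independence over $j$ gives the bound on $\zeta$.

Taking expectations in (5) gives $\|\mathbf b\|\le L\sum_{r=u+1}^{u+\tau-1}\eta_rd_r$, which implies the bound on $\mathbf b$. ∎

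### B.2 Proof of Lemma 2

Join the gradient descent paths of the successive periods into one path $\mathbf y_r$, which is reset to $\bar{\mathbf x}^{(r)}$ at each synchronization time. For $u\le r\le t$,
$$\Big\|\mathbf y_r-\mathbf y_u+\sum_{i=u}^{r-1}\eta_i\nabla F(\mathbf y_i)\Big\|\le Z.$$
Thus $A=\max_r\|\mathbf y_r-\mathbf y_u\|$ satisfies $A\le h(\|\mathbf g_u\|+LA)+Z$. Also $\|\mathbf y_t-\mathbf y_u+h\mathbf g_u\|\le LhA+Z$. Since $Lh\le1/32$, this proves (i). Part (ii) follows from (i) and (2).

For (iii), smoothness and (i) give
$$\Delta_{s+n}\le\Delta_s-\tfrac{30}{31}H\|\mathbf g\|^2+\tfrac{32}{31}Z\|\mathbf g\|+\big(\tfrac{32}{31}\big)^2L\big(H^2\|\mathbf g\|^2+Z^2\big).$$
Now use $\frac{32}{31}Z\|\mathbf g\|\le\frac14H\|\mathbf g\|^2+(\frac{32}{31})^2Z^2/H$ and (3). ∎

### B.3 Proof of Lemma 3

A short period has $\tau-1\le n/S_k$, and a long one has $(\tau-1)^3\le n^3/S_k$. Both bias bounds follow from Lemma 1, because $\sqrt{6L\eta n}\le\frac12$ and $\eta n\le2H$.

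The end of a period is known at its start. So the vectors $\zeta$ of the periods that end by a fixed time $t$ form a martingale difference sequence. Doob's inequality and Lemma 1 give
$$\mathbb E_sM_t^2\le24\,\eta^2(t-s)\,\mathbb E_sv^*/p.\tag{6}$$

By Lemma 1, the norms of all biases in the stage sum to at most $\frac12H\sqrt{L\eta v^*}$. Lemma 2(i) then shows that, at every synchronization time $u$ of the stage,
$$\|\nabla F(\bar{\mathbf x}^{(u)})\|\le2\|\mathbf g\|+\sqrt{L\eta v^*}+2LM_{s+n}.$$
Squaring and using (6), we get $\mathbb E_sv^*\le\sigma^2+12C\|\mathbf g\|^2+12CL\eta\,\mathbb E_sv^*$. By (3), it follows that $\mathbb E_sv^*\le2\sigma^2+24C\|\mathbf g\|^2$.

Finally, split the range of $t-s$ into the intervals $[2^im,2^{i+1}m)$ and apply (6) to each:
$$\mathbb E_s\max_{s+m\le t\le s+n}\frac{M_t^2}{h_t^2}\lesssim\sum_{i\ge0}\frac{\mathbb E_sv^*}{p\,2^im}\lesssim\frac{\mathbb E_sv^*}{nS_k}\lesssim\frac{L\eta\,\mathbb E_sv^*}{S_k}.$$
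The bound on $\mathbb E_sW^2$ follows. ∎

### B.4 Proof of Lemma 4

If the stage has no long period, apply Lemma 2(ii) and (iii) with $Z=\frac32HW$.

Otherwise let $u$ be the start of the last long period. By Lemma 3, we may apply Lemma 2 from $u$ to $s'$ with
$$Z=HW+\tfrac12HW+2M_{s+n}\le4HW.$$

*Loss test.* The pass at $u$ gives $\Delta_u\le2\gamma^2/L$, so Lemma 2(ii) gives $\Delta_{s'}\lesssim W^2/L$. This suffices, since $\Delta_s-\frac12H\|\mathbf g\|^2\ge0$ by (2).

*Displacement test.* Let $u_0\ge s+m$ be the start of the first long period, and put $h=h_{u_0}$. All earlier periods of the stage are short, so Lemma 2 applies from $s$ to $u_0$ with $Z=\frac32hW$. The pass at $u_0$ and Lemma 2(i) give
$$h\|\mathbf g\|\le\gamma h+\tfrac1{31}h\|\mathbf g\|+\tfrac{48}{31}hW.$$
Hence $\|\mathbf g\|\le3W$.

The pass at $u$ gives $\|\bar{\mathbf x}^{(u)}-\bar{\mathbf x}^{(s)}\|\le HW$, so $\|\mathbf g_u\|\le4W$. Lemma 2(i), applied from $u$ to $s'$, now gives $\|\bar{\mathbf x}^{(s')}-\bar{\mathbf x}^{(s)}\|\le10HW$. By smoothness, $\Delta_{s'}\le\Delta_s+W^2/L$. Both claims follow, since $\frac12H\|\mathbf g\|^2\le W^2/L$. ∎

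## C Proof of Theorem 2

Let $\|X\|_\psi=\inf\{\nu>0:\mathbb E\exp(\|X\|^2/\nu^2)\le2\}$. This is a norm that dominates the $L^2$ norm. By convexity, $\|(\sum_iX_i^2)^{1/2}\|_\psi^2\le\sum_i\|X_i\|_\psi^2$ for real random variables $X_i$.

We use Theorem 3.1 of [17]. For martingale differences $d_i$ in a Hilbert space, with largest partial-sum norm $f^*$, it states that for $\lambda,r>0$,
$$\mathbb P(f^*\ge r)\le2e^{-\lambda r}\Big\|\prod_i\mathbb E\big[e^{\lambda\|d_i\|}-\lambda\|d_i\|\,\big|\,\text{past}\big]\Big\|_\infty.$$

Suppose that $d_i$ has conditional $\psi$-norm at most $\nu_i$, where the $\nu_i$ are predictable and $\sum_i\nu_i^2\le\nu^2$ for a constant $\nu$. Then the $i$th factor is at most $e^{\lambda^2\nu_i^2}$. For $\lambda\nu_i\le1$ this follows from $e^x-x\le e^{x^2}$ and Jensen's inequality. For $\lambda\nu_i>1$ it follows from $\lambda x\le\lambda^2\nu_i^2/4+x^2/\nu_i^2$. Hence $\mathbb P(f^*\ge r)\le2e^{-r^2/4\nu^2}$, and integration gives
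$$\|f^*\|_\psi\le4\nu.\tag{7}$$

**Step 1: Fluctuation and bias.** By (5) and (3), $\max_t\|D_j^{(t)}\|$ is at most $\frac{32}{31}$ times the largest partial sum of the noise terms. By (7), its conditional $\psi$-norm is $O(\eta\sigma\sqrt\tau)$. Center $D_j^{(u+\tau)}$, and apply (7) first over the machines and then over the periods. This gives
$$\|M_t\|_\psi\lesssim\eta\sigma\sqrt{(t-s)/p}.\tag{8}$$

Taylor expansion at $\mathbf y_r$ gives
$$\|\mathbb E_u\nabla F(\mathbf x_j^{(r)})-\nabla F(\mathbf y_r)\|\le L\|\mathbb E_uD_j^{(r)}\|+\tfrac\rho2\,\mathbb E_u\|D_j^{(r)}\|^2.$$
Here $\mathbb E_u\|D_j^{(r)}\|^2\lesssim\eta\sigma^2/L$. Insert this into the expectation of (5), and absorb the first term using $LH\le1/32$. Every period, short or long, then satisfies
$$\|\mathbf b\|\le\beta\,(h_{u+\tau}-h_u),\qquad \beta=c\rho\eta\sigma^2/L.$$
So Lemma 2 applies from $s$ to $t$ with $Z=\beta h_t+M_t$.

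**Step 2: The gap at the start of a stage.** For a complete stage, Lemma 2(iii) and the PL inequality give
$$\Delta_{s+n}\le e^{-\mu H}\Delta_s+71L(\beta H+M_{s+n})^2.$$
Unroll this recursion over the preceding stages, and use (4) and (8):
$$\big\|\sqrt{L\Delta_s}\big\|_\psi^2\lesssim\frac{a^4L\Delta_0}{(s+a)^4}+\kappa\beta^2+\frac{\kappa L\eta\sigma^2}p.$$

A stage with $S_k=1$ has one round. If $S_k>1$, then $s+a\ge T/S\ge T_0$, and the last term above dominates the other two up to a constant. It equals $\gamma^2\kappa S_k/p$. Put
$$Y=\sqrt{L\Delta_s}+\beta+LM_{s+n},\qquad G=\{Y\le\gamma/100\}.$$
Then $\|Y\|_\psi^2\lesssim\gamma^2\kappa S_k/p$, so $\mathbb P(G^c)\le2e^{-p/(c\kappa S)}$.

The stage always has at most $2S_k$ rounds and at most $1+S_k^{1/3}$ long periods. It remains to count the short periods on $G$.

**Step 3: The loss test.** On $G$, Lemma 2(ii) gives $L\Delta_t\le3Y^2\le\gamma^2/2$ at every synchronization time of the stage. So every test passes.

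**Step 4: The displacement test.** On $G$ we have $\|\mathbf g\|+\beta\le\gamma/4$. By Lemma 2(i), the test at $t\ge s+m$ therefore passes whenever $M_t\le\gamma h_t/2$. Let $\Lambda$ be the least integer $\ge m$ such that this inequality holds for all $t\in[s+\Lambda,s+n]$.

If $2^im\le\Lambda-1<2^{i+1}m$, then $M_{\min\{s+2^{i+1}m,\,s+n\}}>\gamma\eta2^im/4$. By (8), this has probability at most $2\exp(-2^i\gamma^2pm/c\sigma^2)$. Since $\gamma^2pm/\sigma^2\ge L\eta n\ge1/64$, we obtain $\mathbb E\Lambda\lesssim m$.

On $G$ there are at most $1+\Lambda/\lceil n/S_k\rceil$ short periods. The expectation of this quantity is $O(1+S_k^2/p)$.

To finish, sum over the stages. By (4), $\sum_{k:S_k>1}S_k^q\lesssim\kappa S^q$ for $q\ge1/3$. For the displacement test, also use $Se^{-p/(c\kappa S)}\le c\kappa S^2/p$. ∎

**Proof of Remark 1.** Let $\hat{\mathbf g}$ be the mean of the $pn$ extra gradients. Let the test pass at $t$ if $\|\hat{\mathbf g}\|\le\gamma$ and $\|\bar{\mathbf x}^{(t)}-\bar{\mathbf x}^{(s)}\|\le\gamma H$.

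For safety, replace $W$ by $\max\{W,\|\hat{\mathbf g}-\mathbf g\|\}$. Lemma 3 still holds, because $\mathbb E_s\|\hat{\mathbf g}-\mathbf g\|^2\le v_s/(pn)$. A pass implies $\|\mathbf g\|\le2W$, so the last paragraph of B.4 applies.

For the count, add $\|\hat{\mathbf g}-\mathbf g\|$ to $Y$. By (7), the bound on $\|Y\|_\psi$ still holds. On $G$ we have $\|\hat{\mathbf g}\|\le2Y$ and, by Lemma 2(i), $\|\bar{\mathbf x}^{(t)}-\bar{\mathbf x}^{(s)}\|\le70HY$. So every test passes. ∎

## D Proofs of Theorems 3 and 4

In this appendix, hidden constants may depend on $K$ and $\kappa$.

Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Choose an absolute constant $\theta\in(0,1/10]$ such that $\theta\|\nabla\chi\|\le1/10$ and $\theta\|\nabla^2\chi\|_{\rm op}\le1/10$. Define $\varepsilon$ and $\delta$ by
$$\varepsilon=\frac{2K\kappa\sigma^2}{\mu S(T+a)},\qquad \mu(\theta\delta)^2=32\varepsilon,\qquad\text{so that}\qquad \delta^2\asymp\frac{\sigma^2}{\mu^2ST}.$$

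A smooth $\mu$-PL function with a unique minimizer $\mathbf x^*$ satisfies $\Delta(\mathbf x)\ge\frac\mu2\|\mathbf x-\mathbf x^*\|^2$ [18]. So on any such problem with $\Delta_0\le\Delta_{\max}:=\frac{\varepsilon}{2K}\big(\frac{T+a}a\big)^3$, a safe rule has
$$\mathbb E\Delta_T\le\varepsilon,\qquad \mathbb E\|\bar{\mathbf x}^{(T)}-\mathbf x^*\|^2\le(\theta\delta/4)^2.\tag{9}$$

Let $B=\{\|\mathbf x\|\le2\delta\}$. Let $N$ be the number of pairs $(j,t)$ with $t<T$ and $\mathbf x_j^{(t)}\in B$.

### D.1 Two lemmas

The first lemma says that the machines can sample near the minimizer only by averaging often. Its proof adapts the classical proof that Brownian motion is transient.

**Lemma 5.** *Let $d\ge3$, let $F$ be $L$-smooth with $\nabla F(0)=0$, and let the noise be $\mathcal N(0,\sigma^2I/d)$. Every rule, including one that decides after each step, has $\mathbb EN\lesssim(pT/S)\,\mathbb ER$.*

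*Proof.* Let $V(\mathbf x)=(1+\|\mathbf x\|^2/\delta^2)^{-1/2}$, which takes values in $(0,1]$. Direct computation gives
$$\operatorname{tr}\nabla^2V=-\delta^{-2}\big((d-3)V^3+3V^5\big)\le-d\,\delta^{-2}V^5.$$
By the heat equation and Jensen's inequality,
$$\frac{\partial}{\partial w}\mathbb EV(\mathbf x-\sqrt w\,\xi)\le-\frac{\sigma^2}{2\delta^2}\Big(1+\frac{\|\mathbf x\|^2+w\sigma^2}{\delta^2}\Big)^{-5/2}.$$

The exact gradient step changes $\|\mathbf x\|$ by a factor between $1-L\eta_t$ and $1+L\eta_t$. So it increases $V$ by at most $2L\eta_t$, and it maps $B$ into the ball of radius $3\delta$. Integrating over $0\le w\le\eta_t^2$, we obtain, for an absolute constant $c>0$,
$$\mathbb EV\big(\mathbf x-\eta_t\nabla F(\mathbf x)-\eta_t\xi\big)\le V(\mathbf x)+2L\eta_t-c\min\Big\{1,\frac{\eta_t^2\sigma^2}{\delta^2}\Big\}\mathbf 1_B(\mathbf x).$$

An averaging increases $V(\mathbf x_j)$ by at most $1$. Sum the inequality over stage $k$; the rule need not synchronize at the endpoints of the stage. Let $R_k$ count the rounds in $(s_k,s_{k+1}]$. By (3), the expected number of visits of one machine to $B$ in this stage is
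$$\lesssim\Big(1+\frac{\delta^2}{\eta_{s_k}^2\sigma^2}\Big)(1+\mathbb ER_k)\lesssim\Big(1+\frac{(s_k+a)^2}{ST}\Big)(1+\mathbb ER_k).$$
Summing over machines and stages with (4) gives $\mathbb EN\lesssim p\log T+(pT/S)(1+\mathbb ER)$. Finally, $R\ge1$ and $T/S\ge\sqrt T\ge\log T$. ∎

Fix a vector $\mathbf w$ of norm $\theta\delta$, and put
$$\Psi_1(\mathbf x)=\mathbf x-\chi(\mathbf x/\delta)\mathbf w,\qquad \Psi_2(\mathbf x)=\mathbf x-\big(1-\chi(\mathbf x/\delta)\big)\mathbf w.$$

**Lemma 6.** *Let $F_0$ be $L/2$-smooth and $2\mu$-PL, with unique minimizer $0$. For $i=1,2$, the function $F_i=F_0\circ\Psi_i$ satisfies Assumption 3, and $\|\nabla F_i-\nabla F_0\|\le L\delta/2$ everywhere. The unique minimizer of $F_1$ is $\mathbf w$, and that of $F_2$ is $0$.*

*Proof.* The Jacobian $J$ of $\Psi_i$ satisfies $\|J-I\|\le1/10$. It is $1/(10\delta)$-Lipschitz and equals $I$ outside $B$. In particular $\Psi_i$ is a bijection. The minimizers are identified by $\Psi_1(\mathbf w)=\Psi_2(0)=0$.

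We have $\nabla F_i=J^\top\nabla F_0(\Psi_i)$, and $\|\nabla F_0(\Psi_i)\|\le1.05L\delta$ on $B$. Hence the PL constant is at least $0.81\cdot2\mu$. The local Lipschitz constant of $\nabla F_i$ is at most $1.21L/2+0.105L$. The difference of the gradients is at most $0.105L\delta+L\theta\delta/2$. ∎

Below, $\mathbb P_i$ is the law of the rule's seed and of all stochastic gradients when the objective is $F_i$, and $\mathbb E^{i}$ is the corresponding expectation.

### D.2 Proof of Theorem 3

Choose coordinates so that the given objective $F_0$ has minimizer $0$. Consider $F_1$ with the same noise and the same initial point.

Since $\kappa\ge4$, the initial gap of $F_0$ is at most $\Delta_{\max}/4$. By (2), that of $F_1$ is at most $\Delta_{\max}/2+32\kappa\varepsilon$. This is at most $\Delta_{\max}$ because $T\ge c_1a$. So (9) holds for both problems.

By Markov's inequality, the event $\|\bar{\mathbf x}^{(T)}\|<\theta\delta/2$ has probability at least $3/4$ under $\mathbb P_0$ and at most $1/4$ under $\mathbb P_1$. The two objectives agree outside $B$. Pinsker's inequality and the chain rule for relative entropy give
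$$\frac12\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac d{2\sigma^2}\,\mathbb E^0\sum_{j,t}\big\|(\nabla F_1-\nabla F_0)(\mathbf x_j^{(t)})\big\|^2\le\frac{dL^2\delta^2}{8\sigma^2}\,\mathbb E^0N.$$
Thus $\mathbb E^0N\gtrsim ST/d$, and Lemma 5 gives $\mathbb E^0R\gtrsim S^2/(dp)$. No step used that periods are chosen in advance. ∎

### D.3 Proof of Theorem 4

Let $F_0(\mathbf x)=\mu\|\mathbf x\|^2$ and $\omega_t=\eta_t\prod_{r=t+1}^{T-1}(1-2\mu\eta_r)$. Since $\eta_t(1-2\mu\eta_{t+1})\le\eta_{t+1}$, we have $0<\omega_t\le\eta_{T-1}$ for all $t<T$. Also $\omega_t\gtrsim1/(\mu T)$ for $t\ge T/2$.

**Part (a).** Replace the objective of $Q$ by $F_2$. Since $\|\Psi_2(\mathbf x)-\mathbf x\|\le\|\mathbf x\|/10$, the oracle $\Gamma=F_0$ is admissible for both problems, and we use it for both.

Write $\nabla F_2(\mathbf x)=2\mu(\mathbf x-\mathbf w)+\mathbf q(\mathbf x)$. Then $\mathbf q$ vanishes outside $B$, and $\|\mathbf q\|\le L\delta$. Averaging does not change $\bar{\mathbf x}$, so for any rule
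$$\mathbb E^2\bar{\mathbf x}^{(T)}-\mathbf w=-\mathbf w\prod_{t<T}(1-2\mu\eta_t)-\frac1p\sum_{j,t}\omega_t\,\mathbb E^2\mathbf q(\mathbf x_j^{(t)}).$$
By (9), the left side has norm at least $\frac34\theta\delta$. The product is at most $(a/(T+a))^8\le\frac14$. Therefore $\eta_{T-1}L\delta\,\mathbb E^2N/p\ge\theta\delta/2$, that is,
$$\mathbb E^2N\gtrsim pT.\tag{10}$$
Lemma 5 now gives $\mathbb E^2R\gtrsim S$.

**Part (b).** The oracle is the same function in both problems. So the models and the schedule are the same functions of the seed and the stochastic gradients.

Let $\mathcal L=d\mathbb P_2/d\mathbb P_0$. It is a product of $pT$ Gaussian likelihood ratios. By Lemma 6, each has conditional second moment at most $\exp(L^2\delta^2/\sigma^2)$ under $\mathbb P_0$. Hence $\mathbb E^0\mathcal L^2\le e^{O(p/S)}$. Since $N\le pT$, the Cauchy–Schwarz inequality gives
$$(\mathbb E^2N)^2\le\mathbb E^0[N^2]\;\mathbb E^0[\mathcal L^2]\le pT\,e^{O(p/S)}\,\mathbb E^0N.$$
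By (10) and Lemma 5, $\mathbb E^0R\gtrsim Se^{-O(p/S)}$. The leading constant can be absorbed into the exponent, because $p/S\ge1$.

**Part (c).** Let $\bar R\ge1$ be the expected number of rounds on $Q'$, with $\Gamma=F_0$. We may assume $\bar R\le S^{1/3}$. Then $\ell=\lfloor T/(240\bar R)\rfloor\ge2$.

The interval $[T/2,T]$ contains $\lceil2\bar R\rceil$ disjoint windows $(u,u+\ell]$ with integer endpoints. For one of them, the event $A$ that the window contains no synchronization has probability at least $1/2$. Fix this window. Because each period is chosen at its start, $A$ is determined by the run up to time $u$.

Write points as $(y,z)$. On $Q'$, every machine is at $(0,z_t)$ at time $t$, where $z_t=z_0\prod_{r<t}(1-2\mu\eta_r)$ is strictly decreasing. Define a second problem with the same initial point, using the piecewise quadratic construction of [6]:
$$F_3(y,z)=\mu(y^2+z^2)+\tfrac\mu2\,y_+^2,\qquad y_+=\max\{y,0\}.$$
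Its noise is $\mathcal N(0,\sigma^2)$ in the $y$-coordinate when $z\in\{z_u,\dots,z_{u+\ell-1}\}$, and zero otherwise. Assumptions 1–3 hold, the oracle $\Gamma=F_0$ is admissible, and $\Delta_0\le\Delta_{\max}$. The two runs coincide up to time $u$, so $\mathbb P_3(A)\ge1/2$.

Condition on $A$. For $u\le t\le u+\ell$, each machine has $y^{(t)}=G_t-\sum_{r=u}^{t-1}\eta_r\,\partial_yF_3(y^{(r)},z_r)$. Here $G_t$ is a centered Gaussian whose standard deviation $\varsigma_t$ increases with $t$ and is at least $\eta_T\sigma\sqrt{t-u}$.

We have $|\partial_yF_3|\le3\mu|y|$ and $3\mu\sum_r\eta_r\le24\ell/T\le1/10$. Hence $\max_{u\le r\le t}\|y^{(r)}\|_{L^2}\le\frac{10}9\varsigma_t$ and $\|y^{(t)}-G_t\|_{L^2}\le\frac19\varsigma_t$. It follows that
$$\mathbb E^3\big[y^{(t)}_+\,\big|\,A\big]\ge\Big(\frac1{\sqrt{2\pi}}-\frac19\Big)\varsigma_t\ge\frac{\varsigma_t}4.$$

Whatever the rule does afterwards, the recursion for the mean gives
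$$-\mathbb E^3\bar y^{(T)}=\frac\mu p\sum_{j,t}\omega_t\,\mathbb E^3\big(y_j^{(t)}\big)_+\gtrsim\frac1T\sum_{i=1}^{\ell-1}\frac{\sigma\sqrt i}{\mu T}\gtrsim\frac{\sigma}{\mu\sqrt{T\bar R^3}}.$$
Here we kept only the terms inside the window, as all terms are nonnegative. By (9), $\varepsilon\ge\mu(\mathbb E^3\bar y^{(T)})^2\gtrsim\sigma^2/(\mu T\bar R^3)$. Therefore $\bar R\gtrsim S^{1/3}$. ∎
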